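# Splitting a Deadline Scheduler: the Exact Price of Decentralization under Poisson Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Systems with adjustable service capacity are often run by several schedulers that share one supply but exchange no information. We ask how much this splitting can cost. Jobs have bounded, strict demands and deadlines, and they arrive as a Poisson process with a known, possibly time-varying intensity. For the mean square of the total capacity, the worst-case ratio between the best $k$-site scheduler and the best centralized scheduler is exactly $1/(1-(1-1/k)^k)$, whether both are online or both are offline. This is $4/3$ for two sites and $e/(e-1)$ when every job acts alone. Under stationary arrivals, Exact Scheduling is therefore within a factor $e/(e-1)$ of the offline optimum in mean square.

We also find the exact ratio for weighted sums of squared mean and variance, given a bound $n$ on the mean number of jobs present. For the variance alone, it tends to $1$ as $n\to0$ and has order $e^n$ as $n\to\infty$. Finally, every scheduler has a distributed counterpart whose capacity at each time is dominated, in the convex order, by an explicit Dickman-type transform of the original capacity. The bounds are approached by stationary workloads whose deadlines lie on widely separated time scales.

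## 1 Introduction

Charging facilities and computing clusters draw capacity on demand, and they pay more when the draw is uneven. Jobs with loose deadlines let an operator smooth the draw by moving work into quiet periods. In practice, however, this flexibility is seldom held by one operator. Several garages may be connected to the same feeder, and several teams may use the same computing contract. The cost then depends on the total capacity, while each scheduler sees only its own jobs.

Nakahira, Ferragut, and Wierman [1] studied the extreme case in which every job sets its rate from its own data. Under Poisson arrivals, they showed that *Exact Scheduling*, which serves a job at a constant rate from arrival to deadline, minimizes the variance of the capacity among such distributed policies. They also bounded the ratio between this variance and the centralized optimum. Their bound depends on the workload, is never below $4$, and grows with the arrival rate. They left the designs between distributed and centralized scheduling largely for future work.

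In this paper, we ask the following question. *If one scheduler is replaced by $k$ schedulers that cannot communicate, by what factor can the optimal cost increase?* Neither optimum has a known closed form. Nevertheless, their worst-case ratio can be computed exactly.

**Contributions of this paper.** We work in the Poisson model of [1], with strict demands and deadlines and a known arrival intensity. Theorem 1 gives the worst-case ratio as a function of the number of sites, the weights on squared mean and variance, and the mean number of jobs present. For the mean square, with no restriction on the number of jobs, the values are as follows.

| Number of sites | 2 | 3 | $k$ | one per job |
|---|---|---|---|---|
| Worst-case ratio | $4/3$ | $27/19$ | $\dfrac1{1-(1-1/k)^k}$ | $\dfrac e{e-1}\approx1.582$ |

Under stationary arrivals, the last entry is the exact worst-case ratio of Exact Scheduling against the offline optimum (Corollary 1). For finitely many sites, the upper bound comes from a sharp inequality for conditional expectations with respect to independent $\sigma$-fields (Lemma 1), which needs no Poisson assumption.

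For distributed policies, we go beyond quadratic costs. Theorem 2 gives a sharp bound on the whole distribution of the capacity in the convex order. For stationary systems, it determines how much of the variance of Exact Scheduling a centralized scheduler can remove (Corollary 2), and the growth of the ratio for higher power costs (Corollary 3).

**Related work.** The variance of the capacity under specific deferral policies was analyzed in [2], and [1] is the closest work to ours. In speed scaling, Exact Scheduling is known as Average Rate. For adversarial arrivals and the cost $\int P^\gamma$ with $\gamma\ge2$, Yao, Demers, and Shenker [3] placed its competitive ratio between $\gamma^\gamma$ and $2^{\gamma-1}\gamma^\gamma$; see also [4]. The idea of comparing optimal decisions under local and global information appears in [5, 6].

Our distributed policies are conditional expectations of a centralized policy. Conditioning a hindsight optimum on the available information is an established device, developed systematically under the name posterior matching in [7]. The loss can be bounded by known inequalities. The dual form of Doob's inequality gives a factor $4$ in mean square for a filtration, and sharp maximal inequalities for unions of filtrations are in [8]. For independent sites, the decoupling inequality of de la Peña, in the sharp form of Makarychev and Sviridenko [9], gives a factor $2$. More generally, it gives convex domination by the centralized capacity times an independent Poisson variable of mean one. To our knowledge, these are the best workload-independent guarantees that follow directly from earlier results. Theorems 1 and 2 replace them with sharp ones.

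The first step in the proof of Theorem 2 is the Poisson form of Border's inequality for reduced-form auctions [10]. Its reading as a majorization follows [11, 12]. The constant $1/(1-(1-1/k)^k)$ is also familiar from the correlation gap [13], although our proof does not use that result.

## 2 Model description

We use the model of [1] and add a site label to each job.

*Arrival profiles.* A job is a point $z=(a,\sigma,\tau,i)$, consisting of an arrival time, a demand, a sojourn time, and a site. A *workload* is a Poisson process $N$ of jobs with intensity measure $\mu$. We assume a bounded arrival rate and $0<\sigma\le\tau\le\bar\tau$, where $\bar\tau$ may depend on the workload. The workload is *stationary* if the arrival rate $\Lambda$ and the distribution of $(\sigma,\tau,i)$ do not change with time.

A job is *present* at time $t$ if $a\le t<a+\tau$, whether or not it has finished. Let $Z_t$ be the set of such $z$. We call $n(t)=\mu(Z_t)$ the *occupancy*. For a stationary workload, it equals $\Lambda\mathbb E[\tau]$.

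*Service profiles.* A *scheduler* is a measurable function $r(z,t;N)\in[0,1]$ that vanishes for $z\notin Z_t$ and almost surely satisfies

$$\int_a^{a+\tau}r(z,t;N)\,dt=\sigma\qquad\text{for all }z\in N. \tag{1}$$

Its service capacity is $P(t)=\sum_{z\in N}r(z,t;N)$. Since $P(t)\le N(Z_t)$, all its moments are finite.

Every scheduler may depend on $\mu$. With no further restriction, it is centralized and offline. We call it

- *online* if $r(z,t;N)$ depends only on jobs that arrive by time $t$;
- *$k$-site* if the labels lie in $\{1,\dots,k\}$ and $r(z,t;N)$ depends only on jobs with the same label as $z$;
- *distributed* if $r(z,t;N)$ does not depend on $N$;
- *stationary* if it commutes with time shifts.

We treat distributed schedulers as the case $k=\infty$. Exact Scheduling is the distributed scheduler with rate $\sigma/\tau$, and we write $P_{\rm ES}$ for its capacity.

*Design objectives.* The objective in [1] is the time average of $\alpha\mathbb E[P]^2+\beta\operatorname{Var}(P)$. For $\beta>0$, put $\kappa=\alpha/\beta$ and

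$$J(r)=\limsup_{T\to\infty}\frac1T\int_0^T\Big(\kappa\,\mathbb E[P(t)]^2+\operatorname{Var}(P(t))\Big)dt. \tag{2}$$

Thus $\kappa=0$ gives the variance and $\kappa=1$ gives the mean square. Randomization, even with a seed shared by all sites, cannot help. Averaging the rates over the seed preserves (1) and the mean, and does not increase the variance.

*Motivating example.* The following instance is not Poisson, but it shows where the loss comes from. Site 1 receives one job with $\sigma=\tau=1$ at a uniformly random time in $\{0,1,2\}$. Site 2 has one job with $a=0$, $\sigma=1$, and $\tau=3$.

A centralized scheduler serves the second job at rate $1/2$ whenever the first is absent, and pays $\int P^2=3/2$. If site 2 must choose its rate $x(t)$ alone, the expected cost is $1+\frac23+\int_0^3x^2\ge2$. The ratio is $4/3$, and Lemma 1 will show that two independent sites never lose more.

## 3 Splitting a scheduler among independent sites

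In this section, we turn any scheduler into a $k$-site scheduler (Section 3.1), state the exact loss (Section 3.2), and prove the upper bound for finite $k$ (Section 3.3). The case $k=\infty$ is proved in Section 4, and the matching workloads are constructed in Section 5.

### 3.1 Problem formulation

Fix a scheduler $r$. For finite $k$, let $N_i$ be the jobs at site $i$ and $N_{-i}$ the remaining jobs. The *projection* of $r$ serves a job $z$ at site $i$ at the rate

$$\hat r(z,t;N)=\int r(z,t;N_i+N')\,\Pr(N_{-i}\in dN'). \tag{3}$$

The processes $N_1,\dots,N_k$ are independent, so Fubini's theorem shows that $\hat r$ satisfies (1). It is a $k$-site scheduler, and it is online whenever $r$ is.

For $k=\infty$, the projection is the distributed scheduler

$$v(z,t)=\mathbb E\,[r(z,t;N+\delta_z)]. \tag{4}$$

Here we use the Mecke equation [14, Theorem 4.1]: for measurable $f\ge0$,

$$\mathbb E\sum_{z\in N}f(z,N)=\int\mathbb E[f(z,N+\delta_z)]\,\mu(dz). \tag{5}$$

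Taking $f$ to be the indicator that (1) fails shows that $v(z,\cdot)$ satisfies (1) for $\mu$-almost every $z$.

We write $\hat P$ for the capacity of the projection. In both cases $\mathbb E[\hat P(t)]=\mathbb E[P(t)]$, so the problem is to control the variance.

For $c>1$ and $0\le p<1$, define

$$\Phi_k(c,p)=k\left(1-\Big(\frac{c-1}{c-p}\Big)^{1/k}\right),\qquad \Phi_\infty(c,p)=\ln\frac{c-p}{c-1}.$$

Let $k\in\{2,3,\dots,\infty\}$, $\kappa\ge0$, and $n\in(0,\infty]$, with $(\kappa,n)\ne(0,\infty)$. We define $\Gamma_k(\kappa,n)$ as the unique root $c>1$ of

$$\big(c-\kappa(c-1)\big)\,\Phi_k(c,e^{-n})=1. \tag{6}$$

Appendix A verifies existence, uniqueness, and the limits used below.

### 3.2 The exact price of splitting

**Theorem 1.** *Let $k,\kappa,n$ be as above, and put $\Gamma=\Gamma_k(\kappa,n)$.*

*(i) For every workload, every online or offline scheduler, and every $t$ with $n(t)\le n$, the projection satisfies*

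$$\kappa\,\mathbb E[\hat P(t)]^2+\operatorname{Var}(\hat P(t))\le\Gamma\Big(\kappa\,\mathbb E[P(t)]^2+\operatorname{Var}(P(t))\Big).$$

*(ii) For every $\varepsilon>0$, there are a stationary workload with occupancy at most $n$ and a stationary online scheduler $r$ with $J(r)>0$, such that every $k$-site scheduler $r'$, even an offline one, has $J(r')\ge(\Gamma-\varepsilon)J(r)$.*

Theorem 1 shows that, over workloads with occupancy at most $n$, the supremum of the ratio between the optimal $k$-site cost and the optimal centralized cost is $\Gamma$. This holds when both are online and when both are offline. Since part (i) holds at each time, it also covers finite horizons. For $k=\infty$, it gives a guarantee against the offline optimum for the optimal non-stationary distributed policies of [1, Section 5].

For the mean square, (6) has the solution

$$\Gamma_k(1,n)=\frac{1-\theta_ke^{-n}}{1-\theta_k},\qquad \theta_k=\Big(1-\frac1k\Big)^k,\quad\theta_\infty=\frac1e.$$

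Setting $n=\infty$ gives the table in Section 1. The worst-case excess cost of two sites is already more than half that of complete decentralization.

For the variance alone,

$$\Gamma_k(0,n)-1\sim\frac{\theta_k}{1-\theta_k}\,n\quad(n\to0),\qquad \Gamma_k(0,n)\sim\frac{1-1/k}{2}\,e^n\quad(n\to\infty). \tag{7}$$

The variance ratio is thus bounded in terms of the occupancy alone, but it can be exponential in the occupancy even with two sites.

The projection requires knowledge of $\mu$. Under stationary arrivals, the distributed guarantee needs no such knowledge.

**Corollary 1.** *For every stationary workload with occupancy at most $n$ and every online or offline scheduler $r$, Exact Scheduling has cost at most $\Gamma_\infty(\kappa,n)J(r)$. The constant is best possible. In particular, $e/(e-1)$ is the best constant for the mean square over all stationary workloads.*

*Proof.* Exact Scheduling minimizes (2) among distributed schedulers, by the argument of [1], which we recall. By (1), the time average of $\mathbb E[P(t)]$ tends to $\Lambda\mathbb E[\sigma]$. Hence the first term of (2) is asymptotically at least $\kappa\Lambda^2\mathbb E[\sigma]^2$. For a distributed scheduler $v$, Campbell's formula gives $\operatorname{Var}(P(t))=\int v(z,t)^2\mu(dz)$, and $\int v(z,t)^2dt\ge\sigma^2/\tau$. Hence the second term is asymptotically at least $\Lambda\mathbb E[\sigma^2/\tau]$. Exact Scheduling attains both bounds, and Theorem 1 completes the proof. ∎

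For comparison, the variance bound of [1, Corollary 2] is at least $4$ for every workload, and equals $4(1+n)$ for identical jobs. Our bound is about $1.93$ at $n=1$ and is below $4$ for all $n\le1.9$. For a fixed job distribution and large $n$, the bound of [1] is the smaller one, because ours must also cover very heterogeneous jobs.

### 3.3 Proof of Theorem 1(i) for finitely many sites

The proof uses only the independence of the sites and the probability that they are all empty.

**Lemma 1.** *Let $\mathcal F_1,\dots,\mathcal F_k$ be independent $\sigma$-fields, and let $R_1,\dots,R_k$ be arbitrary nonnegative square-integrable random variables. Suppose that $R_i=0$ on an event $O_i\in\mathcal F_i$, and that $\prod_i\Pr(O_i)\ge p$ with $0\le p<1$. Put*

$$P=\sum_iR_i,\qquad \hat P=\sum_i\mathbb E[R_i\mid\mathcal F_i],\qquad m=\mathbb E[P].$$

*Then, for every $c>1$,*

$$\operatorname{Var}(\hat P)+\frac{m^2}{\Phi_k(c,p)}\le c\,\mathbb E[P^2]. \tag{8}$$

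Taking $O_i=\emptyset$, $p=0$, and $c=1/(1-\theta_k)$ gives

$$\mathbb E[\hat P^2]\le\frac{\mathbb E[P^2]}{1-(1-1/k)^k}.$$

The mean-square bound therefore holds for any $k$ independent arrival streams with square-integrable loads, however the arrivals within a stream are correlated.

To prove Lemma 1, we need an estimate on the conditional probability that one of several independent variables is the largest.

**Lemma 2.** *Let $X_1,\dots,X_k$ be independent, with continuous distribution functions $F_1,\dots,F_k$. Let $F=\prod_iF_i$ and $c>1$, and define*

$$W_i(x)=\mathbf 1\{x>0\}\prod_{j\ne i}F_j(x),\qquad I_i=\mathbb E\left[\frac{W_i(X_i)}{c-W_i(X_i)}\right].$$

*Then $\prod_i(1+I_i)\le\dfrac{c-F(0)}{c-1}$.*

*Proof of Lemma 2.* The function $w_i=W_i/(c-W_i)$ is bounded and nondecreasing. Hence $T_i(x)=\int_x^\infty w_i\,dF_i$ is continuous and satisfies $T_i\ge(1-F_i)w_i$. Since $T_i(0)=I_i$ and $T_i(\infty)=0$, the chain rule gives

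$$\ln(1+I_i)=\int_0^\infty\frac{w_i\,dF_i}{1+T_i}\le\int_0^\infty\frac{w_i\,dF_i}{1+(1-F_i)w_i}=\int_0^\infty\frac{W_i\,dF_i}{c-F}.$$

The last equality uses $F_iW_i=F$ on $(0,\infty)$. On this interval, we also have $\sum_iW_i\,dF_i=dF$. Summing over $i$ yields

$$\sum_i\ln(1+I_i)\le\int_0^\infty\frac{dF}{c-F}=\ln\frac{c-F(0)}{c-1}.\qquad∎$$

*Proof of Lemma 1.* Write $\Phi=\Phi_k(c,p)$, and set

$$b=\frac m\Phi,\qquad \xi_i=\mathbb E[R_i\mid\mathcal F_i]-\mathbb E[R_i],\qquad g_i=(\xi_i+b)^+.$$

By independence, the left side of (8) is $Q=\sum_i\mathbb E[\xi_i^2]+b^2\Phi$. Since $\mathbb E[R_i\xi_i]=\mathbb E[\xi_i^2]$ and $mb=b^2\Phi$,

$$Q=\sum_i\mathbb E[R_i(\xi_i+b)]\le\sum_i\mathbb E[R_ig_i]. \tag{9}$$

We bound the right side by the largest $g_i$ among the nonempty sites. To break ties, take $\varepsilon>0$ and uniform variables $\zeta_i$ on $(0,1)$, independent of each other and of everything else. Let $X_i=-\zeta_i$ on $O_i$, and $X_i=g_i+\varepsilon\zeta_i$ otherwise. These variables satisfy the assumptions of Lemma 2, with $F(0)=\prod_i\Pr(O_i)\ge p$. Define

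$$G=\sum_ig_i\,\mathbf 1\{X_i>0\text{ and }X_i>X_j\text{ for all }j\ne i\}.$$

If $R_j>0$, then $X_j>0$, and almost surely $g_j\le\max_iX_i\le G+\varepsilon$. Thus (9) gives

$$Q\le\mathbb E[PG]+\varepsilon m. \tag{10}$$

Next, we show that $\mathbb E[G^2]\le cQ$. At most one term of $G$ is nonzero, and $(\xi_i,X_i)$ is independent of the other $X_j$. Therefore,

$$\mathbb E[G^2]\le\sum_i\mathbb E\big[W_i(X_i)(\xi_i+b)^2\big].$$

For $0\le W<c$ and real $x,y$,

$$W(x+y)^2\le cx^2+\frac{cW}{c-W}\,y^2,$$

because the difference of the two sides is $((c-W)x-Wy)^2/(c-W)$. Apply this with $W=W_i(X_i)$, $x=\xi_i+bI_i/(1+I_i)$, and $y=b/(1+I_i)$. As $\mathbb E[\xi_i]=0$, we obtain

$$\mathbb E\big[W_i(X_i)(\xi_i+b)^2\big]\le c\left(\mathbb E[\xi_i^2]+b^2\,\frac{I_i^2+I_i}{(1+I_i)^2}\right)=c\left(\mathbb E[\xi_i^2]+b^2\frac{I_i}{1+I_i}\right).$$

The inequality of arithmetic and geometric means, followed by Lemma 2, gives

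$$\sum_i\frac{I_i}{1+I_i}=k-\sum_i\frac1{1+I_i}\le k-k\prod_i(1+I_i)^{-1/k}\le\Phi.$$

Hence $\mathbb E[G^2]\le cQ$. By (10) and the Cauchy–Schwarz inequality, $Q\le\sqrt{cQ\,\mathbb E[P^2]}+\varepsilon m$. Letting $\varepsilon\to0$ proves (8). ∎

*Proof of Theorem 1(i) for finite $k$.* Let $\mathcal F_i$ be generated by $N_i$, and let $R_i$ be the total rate that $r$ gives to site $i$ at time $t$. Let $O_i$ be the event that no job of site $i$ is present at $t$. Then $\prod_i\Pr(O_i)=e^{-n(t)}\ge e^{-n}$, and (3) gives site $i$ the total rate $\mathbb E[R_i\mid\mathcal F_i]$.

Apply (8) with $p=e^{-n}$ and $c=\Gamma$. By (6), it reads

$$\operatorname{Var}(\hat P)+\big(c-\kappa(c-1)\big)m^2\le c\operatorname{Var}(P)+cm^2.$$

Rearranging gives the claim. ∎

## 4 Bounding all convex costs of distributed scheduling

In this section, we describe how spread out the capacity of the distributed projection can be (Section 4.1). This completes the proof of Theorem 1(i). We then derive two further consequences for Exact Scheduling (Section 4.2).

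### 4.1 A sharp bound in the convex order

We write $X\le_{\rm cx}Y$ if $\mathbb E[\varphi(X)]\le\mathbb E[\varphi(Y)]$ for every convex $\varphi$. For nonnegative integrable variables, this holds exactly when the means are equal and $\mathbb E(X-\lambda)^+\le\mathbb E(Y-\lambda)^+$ for all $\lambda>0$. The order is preserved by independent sums and by mixtures [15, Section 3.A].

Let $U_1>U_2>\cdots$ be the points of a Poisson process on $(0,1)$ with intensity $du/u$. Equivalently, $U_j$ is the product of the first $j$ terms of an independent uniform sequence. For $X\ge0$ with nondecreasing quantile function $q$, define

$$D[X]=\sum_{j\ge1}U_j\,q(U_j).$$

When $X\equiv1$, this variable has the Dickman distribution. Campbell's formula gives

$$\mathbb E\,D[X]=\mathbb E[X],\qquad \operatorname{Var}(D[X])=\int_0^1u\,q(u)^2du=\tfrac12\,\mathbb E\big[\max(X,X')^2\big], \tag{11}$$

where $X'$ is an independent copy of $X$.

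**Theorem 2.**

*(i) For every workload, scheduler, and time $t$, the distributed projection (4) satisfies $\hat P(t)\le_{\rm cx}D[P(t)]$.*

*(ii) If the workload and the scheduler are stationary, then $P_{\rm ES}\le_{\rm cx}D[P]$.*

*(iii) Let $X$ take values in $[0,1]$, with $\Pr(X=0)=e^{-n}$ and $0<n<\infty$. There is a sequence of stationary workloads of occupancy $n$, with stationary online schedulers, along which $P\to X$ and $P_{\rm ES}\to D[X]$ in distribution and in all moments.*

Part (iii) shows that the transform $D$ cannot be improved. We prove it in Section 5.

*Proof of Theorem 2(i) and (ii).* Fix $t$ with $n(t)>0$, since otherwise both capacities vanish. Let $q$ be the quantile function of $P(t)$. For $\lambda>0$, put $A=\{z:v(z,t)>\lambda\}$ and $x=\mu(A)\le n(t)$.

Jobs in $A$ can use capacity only on the event $N(A)\ge1$, which has probability $1-e^{-x}$. By (5),

$$\int_Av(z,t)\,\mu(dz)=\mathbb E\sum_{z\in N\cap A}r(z,t;N)\le\mathbb E\big[P(t)\mathbf 1\{N(A)\ge1\}\big]\le\int_{e^{-x}}^1q(u)\,du.$$

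Subtracting $\lambda x=\int_{e^{-x}}^1\lambda\,du/u$ gives

$$\int\big(v(z,t)-\lambda\big)^+\mu(dz)\le\int_0^1\big(uq(u)-\lambda\big)^+\frac{du}u. \tag{12}$$

At $\lambda=0$, both sides equal $\mathbb E[P(t)]$.

No job is present with probability $e^{-n(t)}$, so $q$ vanishes on $(0,e^{-n(t)})$. The measure $du/u$ gives the remaining interval mass $n(t)$. Consequently, $\hat P(t)$ and $D[P(t)]$ are each a sum of a Poisson$(n(t))$ number of independent, identically distributed terms. After division by $n(t)$, inequality (12) says that a term of the first sum is below a term of the second in the convex order. Conditioning on the number of terms proves (i).

In the stationary case, $v(z,t)=v_0(t-a,\sigma,\tau,i)$ for a profile $v_0$ with integral $\sigma$ over $[0,\tau]$. Jensen's inequality gives

$$\tau\Big(\frac\sigma\tau-\lambda\Big)^+\le\int_0^\tau\big(v_0(y,\sigma,\tau,i)-\lambda\big)^+dy,$$

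with equality at $\lambda=0$. Thus (12) also holds with Exact Scheduling in place of $v$, and the same argument proves (ii). ∎

*Proof of Theorem 1(i) for $k=\infty$.* Put $p=e^{-n}$ and $m=\mathbb E[P(t)]$. Since $q$ vanishes on $(0,p)$, for every $c>1$ we have

$$m^2=\Big(\int_p^1q\Big)^2\le\int_p^1\frac{du}{c-u}\int_0^1(c-u)q(u)^2du\le\Phi_\infty(c,p)\Big(c\,\mathbb E[P(t)^2]-\operatorname{Var}(\hat P(t))\Big). \tag{13}$$

The last step uses Theorem 2(i) and (11). This is (8) with $k=\infty$, and the proof ends as in Section 3.3. ∎

### 4.2 Consequences for Exact Scheduling

An operator who runs Exact Scheduling can measure the mean $m=\Lambda\mathbb E[\sigma]$ and the relative variance $s=\operatorname{Var}(P_{\rm ES})/m^2$. These two numbers limit the benefit of centralization.

**Corollary 2.** *Consider a stationary workload with $s>1/2$, and define $L>0$ by $s=(e^L-1-L)/L^2$. Every stationary scheduler, online or offline, satisfies*

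$$\frac{\operatorname{Var}(P)}{m^2}\ge\frac{2\cosh L-2}{L^2}-1.$$

*Every point of this curve, including its endpoint $(1/2,0)$, is a limit of pairs $(s,\operatorname{Var}(P)/m^2)$ attained by online schedulers on stationary workloads.*

For example, if the standard deviation under Exact Scheduling equals the mean, no stationary scheduler can remove more than $71\%$ of the variance.

*Proof.* The function $(e^L-1-L)/L^2$ increases from $1/2$ to infinity, so $L$ is well defined. By Theorem 2(ii), inequality (13) holds with $P_{\rm ES}$ in place of $\hat P$. Take $p=0$ and $c=1/(1-e^{-L})$, so that $\Phi_\infty=L$. Then

$$\frac{\mathbb E[P^2]}{m^2}\ge\Big(s+\frac1L\Big)(1-e^{-L})=\frac{2\cosh L-2}{L^2}.$$

For sharpness, take $q(u)=(c-1)/(c-u)$. Direct integration gives

$$\frac{\int_0^1uq^2}{(\int_0^1q)^2}=\frac{e^L-1-L}{L^2},\qquad \frac{\int_0^1q^2}{(\int_0^1q)^2}=\frac{2\cosh L-2}{L^2}.$$

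Apply Theorem 2(iii) to the quantile function $q(u)\mathbf 1\{u>p\}$, and let $p\to0$. The choice $q\equiv1$ gives the endpoint. ∎

**Corollary 3.** *For $\gamma\ge1$, let $C_\gamma$ be the least constant such that $\mathbb E[P_{\rm ES}^\gamma]\le C_\gamma\mathbb E[P^\gamma]$ for all stationary workloads and stationary schedulers. Then*

$$C_\gamma=\sup_{X\ge0,\ 0<\mathbb E[X^\gamma]<\infty}\frac{\mathbb E\,D[X]^\gamma}{\mathbb E[X^\gamma]},\qquad\text{and}\qquad C_\gamma^{1/\gamma}\sim\frac{\gamma}{e\ln\gamma}\quad(\gamma\to\infty).$$

Under adversarial arrivals, the corresponding quantity is of order $\gamma$ [3].

*Proof.* Theorem 2(ii) bounds $C_\gamma$ by the supremum. Theorem 2(iii) and scaling give the reverse inequality for bounded $X$ with an atom at zero. For general $X$, replace $q$ by $\min(q,1/p)\mathbf 1\{u>p\}$ and use monotone convergence as $p\to0$.

For the asymptotics, let $M_\lambda$ be Poisson with mean $\lambda$. We use the standard estimate $\|M_\lambda\|_\gamma\sim\gamma/(e\ln\gamma)$ for fixed $\lambda>0$.

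Retain each point $U_j$ independently with probability $U_j$. The retained points have intensity $du$, so the sum of $q$ over them is a sum of $M_1$ independent copies of $X$. Its conditional expectation given all the $U_j$ is $D[X]$. Jensen's and Minkowski's inequalities give $\|D[X]\|_\gamma\le\|M_1\|_\gamma\|X\|_\gamma$, which recovers the constant of [9].

Conversely, let $X$ be Bernoulli with mean $\varepsilon$. Then $\|X\|_\gamma\le1$ and $D[X]\ge(1-\varepsilon)M_{-\ln(1-\varepsilon)}$. Let $\gamma\to\infty$ and then $\varepsilon\to0$. ∎

## 5 Attaining the bounds with separated time scales

In this section, we construct stationary Poisson workloads that behave like the example of Section 2. A job with a long sojourn time sees many busy and idle periods of the shorter jobs. A centralized scheduler can place almost all of its work in the idle periods, without knowing the future.

### 5.1 The Gap Filling scheduler

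Fix $0<n<\infty$, put $p=e^{-n}$, and let $h:(p,1]\to(0,1]$ be nondecreasing. For an integer $K\ge2$, put $\eta=n/K$ and $u_j=e^{-j\eta}$. The workload has $K$ independent classes. For $j=1,\dots,K$, class $j$ has

$$h_j=h(u_{j-1}),\qquad \tau_j=K^j,\qquad \sigma_j=u_{j-1}h_j\tau_j,\qquad \Lambda_j=\eta/\tau_j. \tag{14}$$

Each class has occupancy $\eta$, so the total occupancy is $n$. Let $B_j(t)$ be the indicator that no job of classes $1,\dots,j-1$ is present at time $t$. Its mean is $u_{j-1}$.

*Gap Filling* serves a job of class $j$ at rate $h_jB_j(t)$ until one of two events occurs. If the job finishes, its rate becomes $0$. If its remaining demand equals $h_j$ times its remaining time, its rate stays at $h_j$ until the deadline. By continuity, one of these events occurs by the deadline. The scheduler is therefore feasible, and it is online and stationary.

**Lemma 3.** *Let $X=h(U)\mathbf 1\{U>p\}$, with $U$ uniform on $(0,1)$. As $K\to\infty$ in (14), the capacity of Gap Filling converges to $X$, and $P_{\rm ES}$ converges to $D[X]$, in distribution and in all moments.*

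Lemma 3 is proved in Appendix B. Theorem 2(iii) follows by taking $h$ to be the quantile function of the given $X$, extended to $u=1$ by its left limit.

### 5.2 Proof of Theorem 1(ii)

First suppose that $k$ and $n$ are finite. Put $c=\Gamma_k(\kappa,n)$ and

$$\rho=\Big(\frac{c-1}{c-p}\Big)^{1/k},\qquad y_i=c-(c-1)\rho^{-i}\quad(0\le i\le k).$$

Then $1=y_0>\dots>y_k=p$ and $\Phi:=\Phi_k(c,p)=k(1-\rho)$. The gaps between these points are

$$\Delta_i=y_{i-1}-y_i=(c-1)(1-\rho)\rho^{-i}.$$

Let $h=\rho^i$ on $(y_i,y_{i-1}]$. In the workload (14), assign class $j$ to site $i$ when $u_{j-1}\in(y_i,y_{i-1}]$.

Let $n_i$ be the occupancy of site $i$, and let $m_i$ be the mean rate at which demand arrives there. These are Riemann sums for the integrals of $1$ and $\rho^iu$ against $du/u$ on $(y_i,y_{i-1}]$. As $K\to\infty$,

$$n_i\to\ln(y_{i-1}/y_i),\qquad m_i\to\rho^i\Delta_i=(c-1)(1-\rho).$$

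In particular, the sites carry equal mean loads in the limit.

By Lemma 3, the first two moments of the Gap Filling capacity converge to

$$m=\sum_i\rho^i\Delta_i=(c-1)\Phi,\qquad S=\sum_i\rho^{2i}\Delta_i.$$

Its cost converges to $S-m^2+\kappa m^2$, which is positive because $X$ is not constant.

Now let $r'$ be any $k$-site scheduler. Its site loads $R_i(t)$ are independent, and $R_i(t)$ is nonzero with probability at most $1-e^{-n_i}$. By the Cauchy–Schwarz inequality,

$$\operatorname{Var}(R_i(t))\ge\frac{\mathbb E[R_i(t)]^2}{e^{n_i}-1}.$$

By (1) and the boundedness of the sojourn times, the time average of $\mathbb E[R_i(t)]$ tends to $m_i$. Jensen's inequality now gives

$$J(r')\ge\kappa\Big(\sum_im_i\Big)^2+\sum_i\frac{m_i^2}{e^{n_i}-1}.$$

The right side does not depend on $r'$, and it converges to $\kappa m^2+\sum_i\rho^{2i}\Delta_iy_i$ as $K\to\infty$. Since $c-y_i=(c-1)\rho^{-i}$,

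$$\sum_i\rho^{2i}\Delta_iy_i=cS-(c-1)m=cS-\frac{m^2}\Phi.$$

By (6), we have $1/\Phi=c-\kappa(c-1)$. The limit is therefore $c\,(S-m^2+\kappa m^2)$, which is $c$ times the limiting cost of Gap Filling. This proves the claim for finite $k$ and $n$.

A distributed scheduler is a $k$-site scheduler for every $k$. The remaining cases follow by letting $k\to\infty$, $n\to\infty$, or both, using the limits in Appendix A. ∎

## 6 Conclusion

We have determined the worst-case cost of dividing a Poisson deadline workload among schedulers that do not communicate. The answer depends strongly on the objective. In mean square, two sites lose at most one third, and complete decentralization loses less than $59\%$. In variance, the loss can be exponential in the mean number of jobs present.

We note two directions for future work.

*Workloads with comparable deadlines.* Our lower bounds use sojourn times whose ratios tend to infinity. The exact price when $\tau_{\max}/\tau_{\min}$ is bounded may be smaller, and we have not determined it.

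*Soft service requirements.* The projection preserves the expected service of each type of job. The upper bound therefore remains valid when demands may go unmet at a linear penalty. Soft deadlines are not covered, because the time for which a job stays can then depend on the other jobs.

## Appendix A: Properties of the constant $\Gamma_k(\kappa,n)$

Put $p=e^{-n}$, $A(c)=c-\kappa(c-1)$, and $f(c)=A(c)\Phi_k(c,p)$. A root of (6) must have $A(c)>0$. On that interval, with the convention $1/\infty=0$,

$$f(c)=\int_p^1\Big(\frac{A(c)}{c-p}\Big)^{1/k}\Big(\frac{A(c)}{c-u}\Big)^{1-1/k}du. \tag{15}$$

Since

$$\frac{\partial}{\partial c}\,\frac{A(c)}{c-u}=-\frac{u+\kappa(1-u)}{(c-u)^2},$$

the function $f$ is strictly decreasing there. As $c\downarrow1$, it tends to $k>1$. At the other end of the interval, it tends to $0$ if $\kappa>1$, and to $(1-\kappa)(1-p)<1$ if $\kappa\le1$. Hence the root exists and is unique.

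The function $\Phi_k(c,e^{-n})$ increases in both $k$ and $n$, and it converges to its value at $k=\infty$ or $n=\infty$. As $f$ is strictly decreasing, the same statements hold for $\Gamma_k(\kappa,n)$ whenever the limiting constant is defined.

To obtain (7), take $\kappa=0$. As $n\to0$, we have $f(c)\to0$ for each fixed $c>1$, so $\Gamma\to1$. Equation (6) then gives $\Phi_k(\Gamma,p)\to1$, that is, $(\Gamma-1)/(\Gamma-p)\to\theta_k$. Since $1-p\sim n$, the first estimate follows.

At $p=0$, formula (15) exceeds $1$ for every $c>1$. Thus $\Gamma\to\infty$ as $p\to0$. Expanding (15) at $c=\Gamma$ gives

$$1=1-p+\frac1\Gamma\Big(\frac{1-1/k}2+o(1)\Big),$$

which is the second estimate. ∎

## Appendix B: Proof of Lemma 3

Let $M_j(t)$ be the number of class-$j$ jobs present at time $t$, and define

$$\tilde P(t)=\sum_{j=1}^Kh_jM_j(t)B_j(t).$$

We first show that the Gap Filling capacity $P(t)$ is close to $\tilde P(t)$.

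Consider a class-$j$ job arriving at time $a$, with rate $r(t)$. The difference $r(t)-h_jB_j(t)$ is zero until the scheduler switches, and it has a single sign afterwards. By (1) and (14),

$$\int_a^{a+\tau_j}|r(t)-h_jB_j(t)|\,dt=h_j\left|\int_a^{a+\tau_j}\big(B_j(t)-u_{j-1}\big)dt\right|. \tag{16}$$

For $j=1$, this is zero. For $j\ge2$, the indicators $B_j(t)$ and $B_j(t')$ are independent when $|t-t'|\ge\tau_{j-1}$, and their covariance is always at most $1/4$. The integral on the right of (16) therefore has mean zero and variance at most $\tau_j\tau_{j-1}/2=\tau_j^2/(2K)$. Since $h_j\le1$, the expectation of (16) is at most $\tau_j/\sqrt{2K}$.

The rate of a class-$j$ job depends only on its arrival time and on the lower classes, which are independent of class $j$. Campbell's formula and stationarity now give

$$\mathbb E|P(t)-\tilde P(t)|\le\sum_{j=1}^K\Lambda_j\frac{\tau_j}{\sqrt{2K}}=\frac n{\sqrt{2K}}. \tag{17}$$

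It remains to identify the limits at a fixed time $t$. The counts $M_j(t)$ are independent Poisson$(\eta)$ variables. They have the same joint law as the numbers of points $U_1>U_2>\cdots$ of Section 4.1 in the cells $(u_j,u_{j-1}]$. Write $\bar u$ for the right endpoint of the cell containing $u\in(p,1]$. Under this representation,

$$P_{\rm ES}=\sum_{l:\,U_l>p}\bar U_l\,h(\bar U_l).$$

Moreover, $\tilde P$ is zero if $U_1\le p$. Otherwise, it equals $h(\bar U_1)$ times the number of points in the cell of $U_1$.

Almost surely, the points in $(p,1]$ are finite in number, distinct, and continuity points of the monotone function $h$. The cells have length at most $n/K$. Hence, almost surely,

$$\tilde P\to h(U_1)\mathbf 1\{U_1>p\},\qquad P_{\rm ES}\to\sum_{l:\,U_l>p}U_lh(U_l).$$

Since $U_1$ is uniform, these limits have the laws of $X$ and $D[X]$. Together with (17), this proves convergence in distribution. Finally, both $P(t)$ and $P_{\rm ES}(t)$ are at most $\sum_jM_j(t)$, which is Poisson$(n)$ for every $K$. All their powers are thus uniformly integrable, and the moments converge. ∎
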